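# A Short Proof of the Minimax Rate for Sequential Local Polynomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential local polynomial regression fixes the bandwidth of each observation when it arrives. We give an elementary proof of the theorem of Gu and Lafferty that this estimator attains the rate $n^{-2d/(2d+1)}$ for regression functions with $d$ continuous derivatives. Cauchy–Schwarz reduces both bias and variance to one scalar, which is then bounded by Lagrange interpolation. The proof uses no matrices, eigenvalues or asymptotic expansions.

## 1 Introduction

The best bandwidth for a kernel smoother shrinks as data accumulate. Consider the model

$$Y_t=m(X_t)+\epsilon_t,\qquad t=1,\dots,n, \tag{1}$$

with risk

$$R(\hat m_n,m)=\mathbb E\int_0^1(\hat m_n(x)-m(x))^2\,dx. \tag{2}$$

With uniform design and Gaussian noise, no estimator has worst-case risk $o(n^{-2d/(2d+1)})$ over the class $|m^{(d)}|\le L$ [7, Chapter 3]. The bandwidth that corresponds to this rate has order $n^{-1/(2d+1)}$, so a batch smoother must be refitted as $n$ grows.

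Gu [5] avoids refitting by giving observation $t$ a permanent bandwidth of order $t^{-1/(2d+1)}$. The main theorem of that work is that the resulting sequential local polynomial regression (SLPR) of degree $d-1$ keeps the optimal rate. This is Theorem 3.5 of [5], published as Theorem 3.3 of Gu and Lafferty [6].

The proof in [5] expands two random moment matrices entry by entry, following Fan and Gijbels [3]. It compares each entry with its batch counterpart, inverts a matrix of rescaled kernel moments, and treats variance and bias separately, the latter for even $d$. What it yields is a bound in probability at a point, conditional on the design.

Several lines of work are close to ours. Permanent bandwidths go back to Wolverton and Wagner [15]. Recursive local polynomial fitting was studied earlier by Vilar-Fernández and Vilar-Fernández [13], whose paper we have not been able to consult. In the batch setting, finite-sample proofs usually go through the smallest eigenvalue of a local Gram matrix; see Tsybakov [12, §1.6], Gaïffas [4] and, recently, Ching et al. [2]. Our Lemma 3.1 is a relative of Proposition 1 of [4], with the classical Christoffel function [10] in place of that eigenvalue. The identity behind it is the Backus–Gilbert form of moving least squares [9], where Cauchy–Schwarz estimates are also standard [14]. Interpolation on groups of separated design points is likewise a known device; see [1] for a recent use. Seifert and Gasser [11] showed that compactly supported kernels can give infinite unconditional variance and that Gaussian weights behave better. Imai and Okamoto [8] prove related results for density estimation.

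In this paper we prove the theorem from three estimates. With $h=n^{-1/(2d+1)}$, they are

$$\text{conditional risk}\le V/\lambda,\qquad \mathbb EV\le C/h,\qquad \lambda\ge cn\ \text{ with high probability}.$$

The scalar $\lambda$ can only decrease when observations are discarded. To bound it we may therefore discard the first half of the sample, after which all bandwidths are comparable. The oversized early bandwidths matter only through the single sum $\sum_t h_t^{2d}$. Neither odd $d$ nor boundary points need separate treatment, and the same two lemmas also bound the unconditional risk (2).

The estimator is defined in §2. In §3 we prove the pointwise rate (Theorem 3.3) and the integrated rate (Theorem 3.4), and §4 concludes. The lemmas are proved in the Appendix.

## 2 Sequential Local Polynomial Smoothing

Fix an integer $d\ge2$ and a point $x\in[0,1]$. Let $\mathcal P$ be the space of polynomials of degree at most $d-1$. Given a kernel $K$ and bandwidths $h_1,h_2,\dots$, put

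$$w_t=\frac1{h_t}K\Big(\frac{X_t-x}{h_t}\Big).$$

The SLPR estimate is $\hat m_n(x)=\hat p(x)$, where $\hat p\in\mathcal P$ minimizes

$$\sum_{t=1}^n w_t\,(Y_t-p(X_t))^2. \tag{3}$$

If the minimizer is not unique, we set $\hat m_n(x)=0$.

For a set of times $T\subseteq\{1,\dots,n\}$, define the Christoffel function

$$\lambda(T)=\min\Big\{\sum_{t\in T}w_t\,p(X_t)^2:\ p\in\mathcal P,\ p(x)=1\Big\}, \tag{4}$$

and write $\lambda=\lambda(\{1,\dots,n\})$. Since the weights are nonnegative, $\lambda\ge\lambda(T)$.

We ignore the null event that some $X_t$ equals $x$. If $\lambda>0$, then at least $d$ distinct design points have positive weight, since otherwise some $p$ in (4) would vanish at all of them. So $\lambda>0$ implies that $\hat p$ is unique.

## 3 Risk Analysis

The theorem in [5] leaves some of its regularity conditions implicit. We use the following.

- The $X_t$ are i.i.d. on an interval $I\supseteq[0,1]$, possibly unbounded. Their density satisfies $f\le F$ everywhere and $f\ge f_0>0$ on $[0,1]$.
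- The $\epsilon_t$ are independent of each other and of the design, with mean zero and variance at most $\sigma^2$.
- $m\in C^d(I)$ and $|m^{(d)}|\le L$. The bound is automatic if $I$ is compact.
- $K$ is a bounded symmetric probability density with $\int u^{2d}K(u)\,du<\infty$.
- $c_1t^{-1/(2d+1)}\le h_t\le c_2t^{-1/(2d+1)}$ for some $c_1,c_2>0$.

The interval $[0,1]$ is only a normalization. At any point where $f$ is continuous and positive, a small interval around that point can take its place. In §A.3 we weaken the kernel condition for the pointwise rate to finiteness of just those integrals that occur in the formulas of [5].

Positive constants $c,C$ may change from line to line. They do not depend on $n$ or $x$, and they depend on $m$ only through the stated bounds. The same holds for the threshold in "$n$ large". We write

$$h=n^{-1/(2d+1)},\qquad R_n(x)=\mathbb E\big[(\hat m_n(x)-m(x))^2\mid X_1,\dots,X_n\big].$$

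The target rate is $n^{-2d/(2d+1)}=h^{2d}=1/(nh)$.

### 3.1 Two Lemmas on the Christoffel Function

The first lemma bounds bias and variance together, for an arbitrary design.

**Lemma 3.1.** *If $\lambda>0$, then $R_n(x)\le V/\lambda$, where*

$$V=\sigma^2\max_{t\le n}w_t+L^2\sum_{t=1}^nw_t|X_t-x|^{2d}.$$

The second reduces a lower bound on $\lambda$ to a binomial tail.

**Lemma 3.2.** *Let $\rho,\omega,\delta,\theta>0$. Call a time $t$ usable if $|X_t-x|\le\rho$ and $w_t\ge\omega$. Suppose that each $t\in T$ is usable with probability at least $\theta+2dF\delta$. Then, for every integer $k\ge1$,*

$$\mathbb P\Big(\lambda(T)<\frac{k\omega}{d}\Big(\frac\delta\rho\Big)^{2d-2}\Big)\le\mathbb P\big(\mathrm{Bin}(|T|,\theta)<kd\big).$$

The proofs are in Appendix §A.1 and §A.2.

### 3.2 Optimal Pointwise Risk

**Theorem 3.3.** *For $n$ large and each $x\in[0,1]$, there is an event $G$, determined by $(X_t)_{n/2<t\le n}$, on which $\lambda>0$ and for which*

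$$\mathbb P(G^c)\le e^{-cnh},\qquad \mathbb E[R_n(x)\mathbf 1_G]\le Cn^{-2d/(2d+1)}.$$

*In particular, $R_n(x)=O_P(n^{-2d/(2d+1)})$.*

*Proof.* We first bound $V$. For $0\le s\le2d$,

$$\sum_{t=1}^nh_t^s\le c_2^s\int_0^nt^{-s/(2d+1)}\,dt\le Cnh^s. \tag{5}$$

Since $h_t\ge c_1h$ for $t\le n$, we have $\max_tw_t\le C/h$. A change of variable gives $\mathbb E\,w_t|X_t-x|^{2d}\le Fh_t^{2d}\int u^{2d}K(u)\,du$. Hence

$$\mathbb EV\le C/h+Cnh^{2d}\le C/h. \tag{6}$$

Next we bound $\lambda$, using the times $T=\{t:n/2<t\le n\}$. For these, $c_1h\le h_t\le2c_2h$. Choose $b$ so large that the set $A=\{u\in[0,b]:K(u)\ge1/b\}$ has Lebesgue measure $a>0$. Put

$$\rho=2bc_2h,\qquad \omega=\frac1\rho,\qquad \theta=\frac{f_0ac_1h}{2},\qquad \delta=\frac{\theta}{2dF},\qquad k=\Big\lfloor\frac{n\theta}{4d}\Big\rfloor .$$

A time $t\in T$ is usable whenever $X_t$ lies in $x+h_tA$ or in $x-h_tA$. Once $\rho\le1/2$, one of these two sets is contained in $[0,1]$. So $t$ is usable with probability at least $f_0ah_t\ge2\theta=\theta+2dF\delta$, and Lemma 3.2 applies.

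The ratio $\delta/\rho$ is constant, and $k\omega\ge cn$ for $n$ large. The threshold in the lemma is therefore at least $c_0n$ for some constant $c_0>0$. The binomial variable has mean $\mu\ge n\theta/2\ge2kd$. Chernoff's bound $\mathbb P(\mathrm{Bin}\le\mu/2)\le e^{-\mu/8}$ now shows that the event $G=\{\lambda(T)\ge c_0n\}$ satisfies $\mathbb P(G^c)\le e^{-n\theta/16}=e^{-cnh}$.

On $G$ we have $\lambda\ge c_0n$. By Lemma 3.1 and (6),

$$\mathbb E[R_n(x)\mathbf 1_G]\le\frac{\mathbb EV}{c_0n}\le\frac C{nh}.$$

The last assertion follows from Markov's inequality. □

### 3.3 Optimal Integrated Risk

Theorem 3.3 contains the conditional bias and variance rates derived in [5, §A.3]. Passing from those rates to the expectation (2) requires a proviso, because without one the statement is false.

The following example is an instance of the phenomenon in [11]. Take $d=2$, uniform design on $[0,1]$, $K=\frac12\mathbf 1_{[-1,1]}$, $h_t=\frac14t^{-1/5}$ and noise variance $\sigma^2>0$. With positive probability $w_3=\dots=w_n=0$. If also $X_1$ and $X_2$ are within $h_2$ of $x$, the fit is the line through two observations. Its conditional variance at $x$ is

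$$\sigma^2\,\frac{(X_1-x)^2+(X_2-x)^2}{(X_1-X_2)^2},$$

which is not integrable near $X_1=X_2$. Thus (2) is infinite for every $n\ge2$.

The next theorem shows that the unmodified estimator does attain the rate in (2) with the Gaussian kernel on a bounded domain, which is the setting of the experiments in [5, 6]. For every other kernel satisfying our conditions, the usual truncation suffices.

**Theorem 3.4.** *Suppose that one of the following holds.*

*(a) $I$ is bounded, and $w_1,\dots,w_{3d}\ge\omega_0>0$ for all $x\in[0,1]$ and all designs in $I$. For bounded $I$, this is true whenever $K$ is continuous and strictly positive.*

*(b) $|m|\le M$ on $[0,1]$, and $\hat m_n$ is truncated to $[-M,M]$.*

*Then, for $n$ large,*

$$R(\hat m_n,m)\le\sup_{x\in[0,1]}\mathbb E(\hat m_n(x)-m(x))^2\le Cn^{-2d/(2d+1)}.$$

*Proof.* Truncation cannot increase the error, so in both cases Theorem 3.3 bounds the contribution of $G$. In case (b), the complement contributes at most $4M^2e^{-cnh}$.

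In case (a), apply Lemma 3.2 to $T_0=\{1,\dots,3d\}$ with $\rho=|I|$, $\omega=\omega_0$ and $k=1$. Every time in $T_0$ is usable, so for any $\delta<1/(2dF)$ we may take $\theta=1-2dF\delta$. Fewer than $d$ successes in $3d$ trials entail at least $2d$ failures. A union bound gives

$$\mathbb P\big(\lambda(T_0)<c\,\delta^{2d-2}\big)\le\binom{3d}{2d}(2dF\delta)^{2d}.$$

Hence $\mathbb P(1/\lambda(T_0)>s)\le Cs^{-d/(d-1)}$, and so $\mathbb E[1/\lambda(T_0)]\le C$.

For $n\ge6d$, the variable $\lambda(T_0)$ is independent of $G$. Also $V\le Cn/h$ always, because $I$ is bounded. By Lemma 3.1,

$$\mathbb E[R_n(x)\mathbf 1_{G^c}]\le\frac{Cn}h\,\mathbb E\Big[\frac1{\lambda(T_0)}\Big]\,\mathbb P(G^c)\le\frac{Cn}h\,e^{-cnh}.$$

In both cases the contribution of $G^c$ decays faster than any power of $n$. □

## 4 Summary and Conclusions

We have derived the minimax rate of SLPR from one inequality, $R_n(x)\le V/\lambda$. The numerator has mean $O(1/h)$, because $\sum_th_t^{2d}$ has the same order as in the batch case. The denominator is at least of order $n$, because the second half of the sample supplies about $nh$ disjoint sets of interpolation nodes, each with weight at least of order $1/h$. The argument needs no smoothness of the kernel or of the design density. It gives the rate, but not the leading asymptotic constant.

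## A Proofs of the results

### A.1 Proof of Lemma 3.1

Let $q$ attain the minimum that defines $\lambda$. The first-order condition says that $\sum_tw_tq(X_t)p(X_t)=0$ whenever $p\in\mathcal P$ vanishes at $x$. Applying this to $p-p(x)q$ gives

$$\sum_tw_tq(X_t)p(X_t)=\lambda\,p(x)\qquad\text{for all }p\in\mathcal P. \tag{7}$$

Let $p_0\in\mathcal P$ be the Taylor polynomial of $m$ at $x$, and put $r_t=m(X_t)-p_0(X_t)$. Then $|r_t|\le L|X_t-x|^d$. The first-order condition for (3) gives $\sum_tw_tq(X_t)(Y_t-\hat p(X_t))=0$. So (7), with $p=\hat p-p_0$, becomes

$$\lambda\,(\hat m_n(x)-m(x))=\sum_tw_tq(X_t)(r_t+\epsilon_t). \tag{8}$$

Square this and average over the noise. By Cauchy–Schwarz and $\sum_tw_tq(X_t)^2=\lambda$,

$$\lambda^2R_n(x)\le\Big(\sum_tw_tq(X_t)r_t\Big)^2+\sigma^2\sum_tw_t^2q(X_t)^2\le\lambda\sum_tw_tr_t^2+\lambda\sigma^2\max_tw_t\le\lambda V.\qquad\square$$

### A.2 Proof of Lemma 3.2

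Go through $T$ in order, collecting points into groups. Add $X_t$ to the current group if $t$ is usable and $X_t$ is at distance at least $\delta$ from every point already in that group. When the group has $d$ points, close it and start an empty one.

The current group excludes a set of length at most $2d\delta$, and $X_t$ is independent of the past. Given the past, $X_t$ is therefore added with some probability $\pi_t\ge\theta$. Mark each added point with probability $\theta/\pi_t$, using fresh randomness. The number of marks is then $\mathrm{Bin}(|T|,\theta)$. So at least $k$ groups are closed, except with probability at most $\mathbb P(\mathrm{Bin}(|T|,\theta)<kd)$.

Let $z_1,\dots,z_d$ be a closed group. For $p\in\mathcal P$ and real $z$, Lagrange's formula and Cauchy–Schwarz give

$$p(z)^2=\Big(\sum_{j=1}^dp(z_j)\prod_{i\ne j}\frac{z-z_i}{z_j-z_i}\Big)^2\le d\,\Big(\frac{\rho+|z-x|}{\delta}\Big)^{2d-2}\sum_{j=1}^dp(z_j)^2. \tag{9}$$

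Take $z=x$ and $p(x)=1$. Each closed group then contributes at least $(\omega/d)(\delta/\rho)^{2d-2}$ to the sum in (4). The groups are disjoint, so these contributions add. □

### A.3 Kernels with fewer moments

This section is not used above. It shows that $R_n(x)=O_P(h^{2d})$ holds for any symmetric probability density $K$, possibly unbounded, such that

$$\int|u|^{2d-1}K(u)\,du<\infty,\qquad\int(1+u^{2d-2})K(u)^2\,du<\infty.$$

These conditions say exactly that the moments $\mu_j$ and $\nu_j$ used in [5, §A.3] exist.

The lower bound on $\lambda$ in the proof of Theorem 3.3 used neither boundedness nor moments of $K$. So, with probability tending to one, $k$ groups are closed and $\lambda\ge c_0n$.

On this event, take $p=q$ in (9), multiply by $\omega$ and sum over the groups. With $g(z)=(1+|z-x|/h)^{d-1}$, the result is $n\,q(z)^2\le Cg(z)^2\lambda$. Hence $|q(z)|/\lambda\le Cg(z)/n$. By (8), $R_n(x)\le C(B^2+W)$, where

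$$B=\frac1n\sum_tw_tg(X_t)|X_t-x|^d,\qquad W=\frac1{n^2}\sum_tw_t^2g(X_t)^2.$$

Since $h_t\ge c_1h$, we have $g(x+h_tu)\le C(h_t/h)^{d-1}(1+|u|)^{d-1}$. A change of variable and (5) give

$$\mathbb EB\le\frac{C}{nh^{d-1}}\sum_th_t^{2d-1}\le Ch^d,\qquad \mathbb EW\le\frac{C}{n^2h^{2d-2}}\sum_th_t^{2d-3}\le\frac C{nh}.$$

Markov's inequality, applied to $B$ and to $W$, completes the proof. □
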